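# Certified Data-Driven Stabilization of Analytic Semilinear Parabolic Systems from a Single Step Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown semilinear parabolic system in one space dimension with a Neumann boundary input is considered. Its reaction term is analytic in the state, and only a priori bounds on the coefficients are known. A sampled-data state feedback and a certified region of attraction are determined from finitely many noisy point samples of one step response. The response may be arbitrarily short and may start from an unknown state in a known ball. For sufficiently accurate data, the closed loop is exponentially stable in the supremum norm with any prescribed rate, and the region contains any given compact subset of the null-controllable set. No controller attracts states outside that set. For entire reaction terms bounded by a multiple of $\exp|\zeta|^p$, Gaussian noise and experiments of bounded amplitude and duration, the number $M$ of samples needed for a certificate is bounded from above and below. For a quadratic reaction-diffusion system with blow up and the constant state $-R$, the bounds give $\log M\asymp R^p\log R$ if $p\ge1$. If $p>1$ and the reaction is known to be independent of space, then $\log M\sim2\mathrm epR^p\log R$.

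## I. Introduction

*1) Background and Motivation:* Reaction-diffusion processes with superlinear sources can blow up in finite time, and a localized input cannot always prevent this (see [8]). The largest conceivable region of attraction is therefore the *null-controllable set*, i.e., the set of states that some input drives asymptotically to the origin. For a known PDE, modal feedback achieves local stabilization at any rate (see [19], [22]), and connected steady states can be steered into each other (see [5]).

For an unknown PDE, Deutscher and Enderes [7] compute Koopman eigenfunctionals from data, bilinearize the lifted dynamics and apply feedback linearization. Their main result [7, Th. 4] is local exponential stability. It requires the errors of the data-driven model to obey a Lipschitz bound that is small relative to the assigned eigenvalues. This bound is not derived from the data, and the region of attraction is an unspecified small ball. The setting also assumes a smooth conjugacy to the linearization and a nonlinearity that is locally Lipschitz on $L_2(0,1)$. The latter excludes the square, which does not map $L_2$ into itself.

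Closed-loop guarantees from finite data exist for Koopman models of finite-dimensional systems (see [16], [17]), as do estimates of the domain of attraction of autonomous systems (see [14], [18]). In infinite dimensions, [21] treats data informativity for linear systems, and [2] certifies learned controllers for a known linear reaction-diffusion PDE. Related identification problems are solved in [10], [11], and the benefit of analyticity for finite-dimensional identification is shown in [13]. These results do not determine which states of an unknown semilinear PDE can be provably stabilized from data, or how many samples this takes.

*2) Contribution:* This paper answers both questions for the system class of [7], under known a priori bounds on the coefficients. The error bound is proved from one noisy step response. The local conclusion is replaced by exponential stabilization, at any rate, of any compact subset of the null-controllable set, provided that the data are accurate enough (Theorem 3). No conjugacy, hyperbolicity, non-resonance or $L_2$-Lipschitz condition is needed. The step can even be applied to the trajectory that is to be stabilized. The key observation is that an input jump forces the state to sweep an interval of uniformly positive length at *every* spatial point, whatever the initial state in a given ball.

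For entire reaction terms and experiments of bounded amplitude, Theorem 4 gives upper and lower bounds on the number of samples. For large negative constant states of the example in [7] and growth order $p\ge1$, the bounds on its logarithm have the same order. They have the same leading constant if $p>1$ and the prior class is spatially homogeneous.

The controller is not the one of [7]. It is a memoryless sampled-data feedback, in general discontinuous, and stability holds in the supremum norm. Several ideas are taken from earlier work:

- regression on linear observables (see [11], [12]);
- modal stabilization (see [19]) and the passage from asymptotic controllability to sampled feedback (see [4]);
- polynomial extrapolation of entire functions (see [1]);
- the localized blow-up argument of [8] and two-point testing (see [20]).

*3) Organization:* Sec. II states the problem. Sec. III constructs a feedback from an approximate model, and Sec. IV obtains that model from data and proves the main result. The number of samples is studied in Sec. V, and Sec. VI treats the example of [7].

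## II. Problem Formulation

*1) Semilinear Parabolic System:* The unknown plant $\Sigma=(\rho,F)$ is

$$
\begin{aligned}
\dot x(z,t)&=\rho x''(z,t)+F(z,x(z,t)),\quad z\in(0,1),\\
x'(0,t)&=0,\qquad x'(1,t)=u(t).
\end{aligned}\tag{1}
$$

In the notation of [7], $F(z,\xi)=a(z)\xi+f(z,\xi)$. The state space is $\mathbb X=C[0,1]$ with the supremum norm $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. Inputs are measurable and locally bounded.

**Assumption 1 (Prior class).** Numbers $0<\rho_-\le\rho_+$, a domain $\Omega\subset\mathbb C$ containing $\mathbb R$, a locally bounded function $B:\Omega\to(0,\infty)$ and a nondecreasing function $\omega\ge0$ with $\omega(0^+)=0$ are known. The plant belongs to the class $\mathcal P$ of all $(\rho,F)$ such that $\rho\in[\rho_-,\rho_+]$, each $F(z,\cdot)$ is holomorphic in $\Omega$ and real on $\mathbb R$, $F(z,0)=0$, and

$$
|F(z,\zeta)|\le B(\zeta),\qquad |F(z,\zeta)-F(\tilde z,\zeta)|\le B(\zeta)\,\omega(|z-\tilde z|).\tag{2}
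$$

Bounds of the form (2) exist for every $F$ that is continuous on $[0,1]\times\Omega$. They impose no growth restriction on the real line. The choice $\Omega=\mathbb C$, $B(\zeta)=B_0\exp|\zeta|^p$, $\omega(s)=\kappa\sqrt s$ with $B_0\ge2$, $p>0$, $\kappa\ge0$ is called the *entire class of order $p$*.

By the theorems of Montel and Arzelà–Ascoli, $\mathcal P$ is compact for locally uniform convergence. Model errors are measured by the continuous pseudometrics

$$
d_R(\Sigma,\hat\Sigma)=|\rho-\hat\rho|+\max_{z\in[0,1],\ \xi\in[-R,R]}|\partial_\xi(F-\hat F)(z,\xi)|.\tag{3}
$$

A decay rate $\gamma>0$ and a sampling period $h>0$ are fixed arbitrarily. Constants $c,c_1,c_2$ depend only on $\mathcal P,\gamma,h$.

*2) Mild Solutions:* Let $g_\tau(z)=(4\pi\tau)^{-1/2}\mathrm e^{-z^2/(4\tau)}$. The Neumann heat semigroup $S(\tau)$ has the positive kernel of unit mass

$$G(\tau,z,\tilde z)=\sum_{k\in\mathbb Z}\big(g_\tau(z-\tilde z+2k)+g_\tau(z+\tilde z+2k)\big).$$

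A solution of (1) is a continuous $\mathbb X$-valued function with

$$
x(t)=S(\rho t)x(0)+\int_0^tS(\rho(t-s))F(\cdot,x(s))\,\mathrm ds+\mathcal B_\rho(t)u,\tag{4}
$$

where $\mathcal B_\rho(t)u=\int_0^t\rho G(\rho(t-s),\cdot,1)u(s)\,\mathrm ds$. The nonlinearity is locally Lipschitz on $\mathbb X$, so a unique solution exists as long as it stays bounded.

For $|\arg\tau|\le\pi/4$ one has $|g_\tau|+|\tau\partial_\tau g_\tau|\le cg_{2|\tau|}$. Moreover, $G\le c\tau^{-1/2}$ for bounded $\tau>0$. Differentiation with respect to $\rho$ therefore gives, for $0\le t\le\max(h,1)$,

$$
\begin{aligned}
\|S(\rho t)\|&\le1,&\|S(\rho t)-S(\hat\rho t)\|&\le c|\rho-\hat\rho|,\\
\|\mathcal B_\rho(t)u\|&\le c\sqrt t\,\|u\|_\infty,&\|(\mathcal B_\rho(t)-\mathcal B_{\hat\rho}(t))u\|&\le c|\rho-\hat\rho|\,\|u\|_\infty.
\end{aligned}\tag{5}
$$

For $\psi\in C^2[0,1]$ with $\psi'(0)=\psi'(1)=0$, the linear observable $\langle x,\psi\rangle$ is absolutely continuous in time and satisfies

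$$
\mathrm d_t\langle x,\psi\rangle=\rho\langle x,\psi''\rangle+\langle F(\cdot,x),\psi\rangle+\rho\psi(1)u.\tag{6}
$$

*3) Data:* One experiment is performed. Its initial state is unknown apart from a bound $\|x(0)\|\le r_e$ with $r_e\ge1$. The input is

$$
u(t)=0\ \text{ on }[0,t_0),\qquad u(t)=u_0\in(0,1]\ \text{ on }[t_0,2t_0].\tag{7}
$$

A *record with error $\delta>0$* is a Borel function $y$ with

$$
|y(z,t)-x(z,t)|\le\delta\quad\text{on }\mathcal D=[0,1]\times[t_0/2,2t_0].\tag{8}
$$

Sec. IV shows how a record is obtained from finitely many noisy point samples.

*4) Data-Driven Stabilization Problem:* The *null-controllable set* $\mathcal N(\Sigma)$ consists of all $x(0)\in\mathbb X$ for which some input yields a global solution with $\|x(t)\|\to0$. It contains the region of attraction of every controller.

During operation, the measurements $w_k=x(kh)+v_k$ with errors $v_k\in\mathbb X$ are available. A *sampled-data state feedback* assigns to $w_k$ the input on $[kh,(k+1)h)$. The task is to determine, from the record and $\mathcal P$, such a feedback and a set $\mathcal C$ on which decay at the rate $\gamma$ is guaranteed. This set should fill as much of $\mathcal N(\Sigma)$ as possible.

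## III. Robust State Feedback Design

The first lemma compares two plants over one sampling period.

**Lemma 1 (Model mismatch).** *Let $\Sigma,\hat\Sigma\in\mathcal P$ and $R\ge1$. Let $L$ bound $|\partial_\xi F|$ and $|\partial_\xi\hat F|$ on $[0,1]\times[-R-1,R+1]$. Suppose that $\hat x$ solves (4) for $\hat\Sigma$ on $[0,h]$ with $\|\hat x(t)\|\le R$ and $|u|\le R$. There is a constant $c_1$ such that, with $\mu=c_1R(1+L)d_R(\Sigma,\hat\Sigma)$, the solution $x$ for $\Sigma$ and the same input exists on $[0,h]$ and satisfies*

$$
\|x(t)-\hat x(t)\|\le\mathrm e^{Lh}\big(\|x(0)-\hat x(0)\|+\mu\big),\tag{9}
$$

*provided that the right-hand side is less than $1$.*

*Proof.* Subtract the two versions of (4). By (5), replacing $\hat\rho$ by $\rho$ in the equation for $\hat x$ changes its three terms by at most $cR(2+hL)|\rho-\hat\rho|$ in total. Since $F(z,0)=\hat F(z,0)=0$, then replacing $\hat F$ by $F$ changes the integral by at most $hRd_R$. As long as $\|x\|\le R+1$, the difference $e=\|x-\hat x\|$ thus satisfies $e(t)\le e(0)+\mu+L\int_0^te\,\mathrm ds$. Gronwall's inequality gives (9), which prevents $\|x\|$ from reaching $R+1$. ∎

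Near the origin, a modal feedback with constant hold is used.

**Lemma 2 (Local feedback).** *There are $c_2\ge1$ and $r,\varepsilon_0\in(0,1]$, depending only on $\mathcal P,\gamma,h$, with the following property. To each $\hat\Sigma\in\mathcal P$ belong a bounded linear functional $K$ and a norm with $\|x\|\le|x|_*\le c_2\|x\|$. If $\Sigma\in\mathcal P$, $d_1(\Sigma,\hat\Sigma)\le\varepsilon_0$, $|x(0)|_*\le2r$ and $\|v\|\le r$, then the solution for $\Sigma$ with $u\equiv K(x(0)+v)$ exists on $[0,h]$ and*

$$
\|x(t)\|\le c_2(\|x(0)\|+\|v\|),\qquad |x(h)|_*\le\mathrm e^{-\gamma h}|x(0)|_*+c_2\|v\|.\tag{10}
$$

*Proof.* Fix $\Sigma_0=(\rho_0,F_0)\in\mathcal P$ and put $a_0=\partial_\xi F_0(\cdot,0)$. The operator $\rho_0\mathrm d_z^2+a_0$ with Neumann conditions has simple eigenvalues $\lambda_1>\lambda_2>\dots\to-\infty$. Its eigenfunctions $\phi_i$ form an orthonormal basis of $L_2$, and $\phi_i(1)\ne0$ because $\phi_i'(1)=0$.

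For a constant input, the linearization of $\Sigma_0$ maps $x(0)$ to $Px(0)+Qu$ in time $h$. Here $P$ is compact on $\mathbb X$, since it maps boundedly into $H^2(0,1)$. By (6),

$$\langle Px,\phi_i\rangle=\mathrm e^{\lambda_ih}\langle x,\phi_i\rangle,\qquad\langle Q,\phi_i\rangle=\rho_0\phi_i(1)\int_0^h\mathrm e^{\lambda_is}\,\mathrm ds\ne0.$$

Choose $n\ge1$ with $\lambda_{n+1}<-\gamma-1$. The first $n$ modes form a controllable system, so some $K=\sum_{i\le n}k_i\langle\cdot,\phi_i\rangle$ makes their closed-loop matrix nilpotent. An eigenvector of the compact operator $P+QK$ with nonzero eigenvalue then has vanishing first $n$ coefficients. Its eigenvalue is therefore $\mathrm e^{\lambda_ih}$ for some $i>n$. Hence the spectral radius is below $q_0=\mathrm e^{-(\gamma+1)h}$, and

$$|x|_*=\sup_{j\ge0}q_0^{-j}\|(P+QK)^jx\|$$

is an equivalent norm in which $P+QK$ has norm at most $q_0$.

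Now let $\Sigma\in\mathcal P$, and let $s=\|x(0)\|+|u|$ be small. By Gronwall's inequality, the solutions for $\Sigma$ and for the linearization of $\Sigma_0$ are bounded by $cs\le1$ on $[0,h]$. For $\xi\in[-1,1]$ one has $|F(z,\xi)-a_0(z)\xi|\le(d_1(\Sigma,\Sigma_0)+c|\xi|)|\xi|$. The subtraction used for Lemma 1 then yields

$$\|x(h)-Px(0)-Qu\|\le c\,(d_1(\Sigma,\Sigma_0)+s)\,s.$$

Insert $u=K(x(0)+v)$ and use $q_0<\mathrm e^{-\gamma h}$. This gives (10) for $d_1(\Sigma,\Sigma_0)\le2\varepsilon_0$, with $c_2,r,\varepsilon_0$ depending on $\Sigma_0$.

Finitely many of the balls $d_1(\cdot,\Sigma_0)<\varepsilon_0(\Sigma_0)$ cover $\mathcal P$. Take the largest $c_2$ and the smallest $r,\varepsilon_0$ among them, and assign to $\hat\Sigma$ the gain and norm of a ball containing it. ∎

Put $r_0=r/(2c_2)$. Let $\mathcal N_j(\Sigma,R,s)$ be the set of initial states for which some input with $|u|\le R$ yields $\|x(t)\|\le R$ on $[0,jh]$ and $\|x(jh)\|\le s$. For $R\ge1$ and $J\in\mathbb N$, define

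$$
\mathcal N^{R,J}(\Sigma)=\bigcup_{j=0}^J\mathcal N_j(\Sigma,R,r_0/2).\tag{11}
$$

These sets increase with $R$ and $J$ and contain the ball $\|x\|\le r_0/2$. They lie in $\mathcal N(\Sigma)$ by Lemma 2, and the next lemma shows that they exhaust it.

**Lemma 3 (Exhaustion).** *Let $\mathcal K\subset\mathcal P\times\mathbb X$ be a compact set of pairs $(\Sigma,x_0)$ with $x_0\in\mathcal N(\Sigma)$. Then there are $R,J$ and $\nu>0$ such that $\{x:\|x-x_0\|\le\nu\}\subset\mathcal N^{R,J}(\Sigma)$ for all $(\Sigma,x_0)\in\mathcal K$.*

*Proof.* For each pair there are an input, an integer $j\ge1$ and $R\ge2$ such that state and input are bounded by $R-1$ on $[0,jh]$ and $\|x(jh)\|\le r_0/4$. Apply Lemma 1 $j$ times, with a constant $L$ valid for all of $\mathcal P$. This gives $\nu'>0$ such that $x\in\mathcal N_j(\Sigma',R,r_0/2)$ whenever $d_R(\Sigma',\Sigma)<\nu'$ and $\|x-x_0\|<2\nu'$. Finitely many of the sets $\{d_R(\Sigma',\Sigma)<\nu',\ \|x-x_0\|<\nu'\}$ cover $\mathcal K$. Take the largest $R$ and $j$ and the smallest $\nu'$. ∎

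The feedback is now defined from a model $\hat\Sigma\in\mathcal P$ and design parameters $R,J$. Let

$$
\begin{aligned}
L&=1+\max_{z,\ \xi\in[-R-2,R+2]}|\partial_\xi\hat F|,& r_j&=r_0(4\mathrm e^{Lh})^{-j},\\
\mathcal C_j&=\mathcal N_j(\hat\Sigma,R+1,r_0),&\mathcal C&=\bigcup_{j=0}^J\mathcal C_j.
\end{aligned}\tag{12}
$$

Each measurement $w$ is given a *level* and an input:

- If $|w|_*\le r$, the level is $0$ and $u\equiv Kw$.
- Otherwise, the level is the least $j\in\{1,\dots,J\}$ with $\operatorname{dist}(w,\mathcal C_j)<r_j$. A point of $\mathcal C_j$ at distance less than $r_j$ from $w$ is selected, together with an input verifying its membership in $\mathcal C_j$. The first period of this input is applied.
- If there is no such $j$, then $u\equiv0$.

For a model error bound $\varepsilon$, the design is accepted if

$$
\varepsilon\le\min\Big\{\varepsilon_0,\ \frac{r_J}{c_1(R+1)(1+L)}\Big\}.\tag{13}
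$$

This test involves only the model, the error bound and the prior class.

**Theorem 1 (Closed-loop stability).** *Let $\Sigma\in\mathcal P$ and $d_{R+2}(\Sigma,\hat\Sigma)\le\varepsilon$, and let (13) hold. Suppose that*

$$\|v_k\|\le\bar v\le v_*:=\min\{r_J/2,\ (1-\mathrm e^{-\gamma h})r/(3c_2)\}$$

*for all $k$. Then, for every $x(0)\in\mathcal C$, the closed-loop solution for $\Sigma$ is global and*

$$
\|x(t)\|\le c(R+2)\mathrm e^{\gamma Jh}\,\mathrm e^{-\gamma t}\|x(0)\|+c\bar v,\qquad t\ge0.\tag{14}
$$

*Moreover,*

$$
\mathcal N^{R,J}(\Sigma)\subset\mathcal C\subset\mathcal N(\Sigma).\tag{15}
$$

*Proof.* Since $\varepsilon\le1$, Lemma 1 applies with $R+1$ in place of $R$, with $L$ from (12), and with either plant as the reference. By (13), $\mu\le r_J$. Note also that $\operatorname{dist}(w,\mathcal C_0)<r_0$ implies $|w|_*\le2c_2r_0=r$. Thus, for every $j\in\{0,\dots,J\}$, the condition $\operatorname{dist}(w,\mathcal C_j)<r_j$ implies a level of at most $j$. In particular, $w_0$ has level at most $J$.

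Suppose that $w_k$ has level $j\ge1$. By (9), the plant deviates from the selected model trajectory during the next period by at most

$$\mathrm e^{Lh}(r_j+\bar v+\mu)\le\tfrac52\mathrm e^{Lh}r_j<1.$$

Hence $\|x(t)\|\le R+2$ on this period. The model trajectory ends in $\mathcal C_{j-1}$, so $\operatorname{dist}(w_{k+1},\mathcal C_{j-1})\le3\mathrm e^{Lh}r_j<r_{j-1}$. The level therefore drops, and it first equals $0$ at some $k_0\le J$.

If $w_k$ has level $0$, then $|x(kh)|_*\le r+c_2\bar v\le2r$. By (10),

$$|w_{k+1}|_*\le\mathrm e^{-\gamma h}r+3c_2\bar v\le r.$$

The level thus remains $0$, and iterating (10) gives

$$|x(kh)|_*\le\mathrm e^{-\gamma(k-k_0)h}|x(k_0h)|_*+\frac{c_2\bar v}{1-\mathrm e^{-\gamma h}},\qquad k\ge k_0.$$

If $k_0>0$, then $r<|w_0|_*\le c_2\|x(0)\|+r/3$, so that $\|x(0)\|>r_0$. In all cases, $\|x(t)\|\le(R+2)\|x(0)\|/r_0$ on $[0,k_0h]$. Together with the first estimate in (10), this proves (14). Taking $\bar v=0$ gives $\mathcal C\subset\mathcal N(\Sigma)$.

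Finally, let $x_0\in\mathcal N_j(\Sigma,R,r_0/2)$ with $j\le J$, and apply the corresponding input to the model started at $x_0$. Let $e_i$ be the deviation at time $ih$, so that $e_0=0$. If $i<j$ and $e_i\le r_{j-i}/2$, then (9) bounds the deviation on the next period by $\frac32\mathrm e^{Lh}r_{j-i}\le r_{j-i-1}/2$. By induction, the deviation never exceeds $r_0/2$ on $[0,jh]$. Hence $x_0\in\mathcal C_j$. ∎

*Remark 1.* Away from the origin, the input need not be constant between sampling instants. This is why $h$ is arbitrary. For $\bar v=0$, the state converges exactly to the origin in spite of the model error. ◁

## IV. Data-Driven Solution of the Stabilization Problem

Two classical facts are needed. The first is the *two-constants theorem* (see [15, Sec. 4.3]). If $U\subset\mathbb C$ is a bounded convex domain, $I\subset U$ a nondegenerate compact segment and $Z\subset U$ compact, then there is $\vartheta\in(0,1)$ such that

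$$
\sup_Z|g|\le\big(\sup_I|g|\big)^\vartheta\big(\sup_U|g|\big)^{1-\vartheta}\tag{16}
$$

for all bounded holomorphic $g$ on $U$.

The second concerns interpolation. Let $g$ be holomorphic near the disc $|\zeta|\le s_2$, and let $s_0,s_1<s_2$. Take $m+1$ equidistant nodes spanning an interval of length $\ell$ in $[-s_0,s_0]$. If a polynomial $\Pi$ of degree at most $m$ satisfies $|g-\Pi|\le\eta$ at the nodes, then

$$
\max_{|\zeta|\le s_1}|g-\Pi|\le\eta\Big(\frac{2\mathrm e(s_0+s_1)}{\ell}\Big)^m+\frac{s_2}{s_2-s_1}\Big(\frac{s_0+s_1}{s_2-s_0}\Big)^{m+1}\max_{|\zeta|=s_2}|g|.\tag{17}
$$

Indeed, the moduli of the Lagrange basis polynomials sum to at most $((s_0+s_1)m/\ell)^m2^m/m!$, which gives the first term. The second follows from Hermite's contour formula for the remainder (see [6, Sec. 3.6]).

From now on, constants $C$ may also depend on $r_e,t_0,u_0$. In this section they do not depend on the plant or on its initial state.

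*1) Excitation by a Step:* The next lemma collects the required properties of the experiment.

**Lemma 4 (Excitation).** *There is $t_*\in(0,1/3]$, depending only on $\mathcal P$ and $r_e$, with the following property. For $0<t_0\le t_*$ and $0<u_0\le1$ there are $C$ and $\ell\in(0,1]$ such that, for all $\Sigma\in\mathcal P$ and $\|x(0)\|\le r_e$, the response to (7) satisfies:*

*(a) $\|x(t)\|\le r_e+1$ on $[0,2t_0]$, and $x$ is Hölder continuous on $\mathcal D$ with exponent $1/2$ and constant $C$.*

*(b) $\big|x(1,t_0+s)-x(1,t_0)-2u_0\sqrt{\rho s/\pi}\big|\le Cs$ for $0\le s\le t_0$.*

*(c) For every $z\in[0,1]$, the interval $I_z=\{x(z,t):t_0/2\le t\le2t_0\}$ has length at least $\ell$.*

*Proof.* By (4) and (5), a small $t_*$ ensures $\|x(t)\|\le r_e+1$ on $[0,2t_*]$ for all inputs with $|u|\le1$.

Consider the three terms in (4). The first has bounded derivatives on $\mathcal D$. The second is Lipschitz in $z$ and $1/2$-Hölder in $t$. This follows from the boundedness of its source, from $\|\partial_zS(\tau)\|\le c\tau^{-1/2}$, and from $\|S(\tau+s)-S(\tau)\|\le c\sqrt{s/\tau}$. The third equals $u_0\int_0^{\rho(t-t_0)_+}G(\tau,\cdot,1)\,\mathrm d\tau$, which is $1/2$-Hölder in $t$. Its $z$-derivative solves the heat equation with zero initial value and boundary values $0$ and $u$, so it lies in $[0,u_0]$. This proves (a).

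Let $\bar x$ be the solution with the same initial state and $u\equiv0$. It is analytic in time (cf. [9]), and a uniform version of this fact is obtained as follows. Choose $\varrho\in(0,1]$ such that the closed complex $3\varrho$-neighbourhood of $[-r_e,r_e]$ lies in $\Omega$. The kernel bounds give $\|S(\tau)\|\le c$ and $\|S(\tau)-S(|\tau|)\|\le c|\arg\tau|$ for $|\arg\tau|\le\pi/4$. Hence, for a small angle $\varphi$, the values of $S(\rho t)x(0)$ lie within $\varrho$ of $[-r_e,r_e]$ on the sector

$$U=\{t:0<|t|<3t_*,\ |\arg t|<\varphi\}.$$

Consider the holomorphic functions $W:U\to C([0,1];\mathbb C)$ with $\sup_U\|W\|\le\varrho$, and map $W$ to the function

$$t\mapsto t\int_0^1S(\rho t(1-s))\,F\big(\cdot,S(\rho ts)x(0)+W(ts)\big)\,\mathrm ds.$$

On the $2\varrho$-neighbourhood of $[-r_e,r_e]$, the function $F$ is bounded and Lipschitz, uniformly in $\mathcal P$. For small $t_*$ this map is therefore a contraction of the ball into itself. With its fixed point, $S(\rho t)x(0)+W(t)$ extends $\bar x$ holomorphically to $U$, with norm at most $r_e+2$.

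The difference $D(s)=x(t_0+s)-\bar x(t_0+s)$ satisfies

$$
D(s)=\int_0^sS(\rho(s-\tau))\,\alpha(\tau)D(\tau)\,\mathrm d\tau+u_0\int_0^{\rho s}G(\tau,\cdot,1)\,\mathrm d\tau.\tag{18}
$$

Here $\alpha$ is a difference quotient of $F$, bounded by a uniform constant $L_e$. Thus $\|D(s)\|\le C\sqrt s$, and the first term in (18) is $O(s^{3/2})$. Furthermore, $G(\tau,1,1)=(\pi\tau)^{-1/2}+O(1)$, and $\bar x$ is uniformly Lipschitz on $[t_0,2t_0]$ by Cauchy's estimate. This proves (b).

The function $\mathrm e^{L_es}D(s)$ solves the linear equation with potential $\alpha+L_e\ge0$ and input $\mathrm e^{L_es}u_0$. All terms of its Picard series are nonnegative. Since $G(\tau,z,1)\ge2g_\tau(1)$, it follows for every $z$ that

$$D(t_0)(z)\ge D_0:=2u_0\mathrm e^{-L_et_0}\int_0^{\rho_-t_0}g_\tau(1)\,\mathrm d\tau>0.$$

Fix $z$ and put $g(t)=\bar x(z,t)-\bar x(z,t_0)$. Before the step one has $x=\bar x$, so $|g|\le|I_z|$ on $[t_0/2,t_0]$. By (16), $|g(2t_0)|\le C|I_z|^\vartheta$. Consequently,

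$$D_0\le x(z,2t_0)-x(z,t_0)-g(2t_0)\le|I_z|+C|I_z|^\vartheta,$$

which proves (c). ∎

*2) Approximation of $\rho$ and $F$:* Let $y$ be a record with error $\delta\le t_0^4$. Part (b) is the square-root law for a suddenly applied heat flux (see [3]). Accordingly, $\hat\rho$ is defined as the point of $[\rho_-,\rho_+]$ nearest to

$$
\frac{\pi\,(y(1,t_0+\delta)-y(1,t_0))^2}{4u_0^2\delta}.\tag{19}
$$

With $b=\delta^{1/4}$, form the difference quotients

$$
q(\cdot,t)=\frac1b\Big(y(\cdot,t+b)-S(\hat\rho b)y(\cdot,t)-\mathcal B_{\hat\rho}(b)\,u(t+\cdot)\Big).\tag{20}
$$

Let $\mathcal G$ be a finite grid of mesh at most $b$ in $[0,1]\times[t_0/2,2t_0-b]$. The estimate $\hat F$ solves

$$
\min_{\tilde F:\,(\hat\rho,\tilde F)\in\mathcal P}\ \max_{(z,t)\in\mathcal G}\big|\tilde F(z,y(z,t))-q(z,t)\big|.\tag{21}
$$

This is a convex regression problem over a compact set, and it needs no derivative data. A solution up to the tolerance $\delta$ suffices below. Hence $\hat F$ can be taken from a finite set that depends only on $\mathcal P,r_e,\delta$.

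**Theorem 2 (Model error).** *Let $t_0\le t_*$, $\delta\le t_0^4$ and $\eta=\omega(\delta^{1/16})+\delta^{1/32}$. For each $R\ge1$ there are $C_R,\vartheta_R>0$, independent of $\Sigma\in\mathcal P$, of $x(0)$ and of the record, such that*

$$
d_R(\Sigma,\hat\Sigma)\le\varepsilon_R(\delta):=C_R\,\eta^{\vartheta_R}.\tag{22}
$$

*In the entire class of order $p$ and for $R\ge r_e+1$, one may instead take*

$$
\varepsilon_R(\delta)=C\min_{m\ge1}\Big(\delta^{1/32}(6\mathrm eR/\ell)^m+\mathrm e^{(7R)^p}2^{-m}\Big)\tag{23}
$$

*with $C$ independent of $R$.*

*Proof.* Lemma 4(b) with $s=\delta$ gives $|\hat\rho-\rho|\le C\sqrt\delta$. By (4) and (5), $q(\cdot,t)$ then differs from

$$\frac1b\int_0^bS(\rho(b-s))F(\cdot,x(t+s))\,\mathrm ds$$

by at most $C\sqrt\delta/b=C\delta^{1/4}$.

The kernel $G(\tau,z,\cdot)$ is a Gaussian folded onto $[0,1]$, so its second moment about $z$ is at most $2\tau$. For $\tau\le\rho_+b$, its mass on $|\tilde z-z|>b^{1/4}$ is therefore at most $C\sqrt b$. On the remaining set, (2) and Lemma 4(a) give

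$$|F(\tilde z,x(\tilde z,t+s))-F(z,x(z,t))|\le C\big(\omega(b^{1/4})+b^{1/8}\big)=C\eta.$$

It follows that $|q(z,t)-F(z,x(z,t))|\le C\eta$. By (8), the optimal value of (21) is at most $C\eta$.

Thus $E=F-\hat F$ satisfies $|E(z,x(z,t))|\le C\eta$ on $\mathcal G$. By (2) and Lemma 4(a), this extends to $\mathcal D$ with a larger $C$. Hence

$$|E(z,\xi)|\le C\eta\qquad\text{for all }z\in[0,1],\ \xi\in I_z.$$

By Lemma 4(a) and (c), every $I_z$ contains a member of a fixed finite family of intervals of length $\ell/2$ in $[-r_e-1,r_e+1]$. Choose an open rectangle with compact closure in $\Omega$ that contains these intervals and a closed complex neighbourhood $Z$ of $[-R,R]$. On this rectangle $E(z,\cdot)$ is uniformly bounded. Now (16) and Cauchy's estimate give (22).

In the entire class, apply (17) to $g=E(z,\cdot)$ with $\Pi=0$, nodes in $I_z$, and $(s_0,s_1,s_2)=(R,2R,7R)$. Cauchy's estimate then gives (23). ∎

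*3) Records from Point Samples:* Divide $\mathcal D$ into $n\times n$ equal cells and take $n^2$ samples in each, so that $M=n^4$ samples are used. On each cell, let $y$ be the average of its samples. If the sample errors are bounded by $\sigma$, Lemma 4(a) gives (8) with $\delta=\sigma+CM^{-1/8}$.

If the errors are independent and $N(0,\sigma^2)$-distributed, then with probability at least $1-\beta$ all averaged errors are at most $\sigma\sqrt{2\log(2n^2/\beta)}/n$. In this event, (8) holds with

$$
\delta=C\big(1+\sigma\sqrt{\log(2/\beta)}\big)M^{-1/8}.\tag{24}
$$

*4) Data-Driven Controller:* The main result combines the preceding steps.

**Theorem 3 (Data-driven stabilization).** *Let Assumption 1 hold, and let $\gamma,h>0$, $0<u_0\le1$ and $0<t_0\le t_*$. From a record with error $\delta\le t_0^4$, determine $\hat\Sigma$ by (19)–(21). Use the feedback of Sec. III with $\varepsilon=\varepsilon_{R+2}(\delta)$, and let the measurement errors in operation be bounded by $\bar v\le v_*$.*

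*(a) Whenever the test (13) is passed, the unknown plant satisfies (14) for all initial states in $\mathcal C$, and (15) holds.*

*(b) For every compact set $\mathcal K_0\subset\mathcal N(\Sigma)$ and all sufficiently large $R,J$, there is $\delta_*>0$ such that every record with $\delta\le\delta_*$ passes the test and yields $\mathcal K_0\subset\mathcal C$. Given $R$ and $J$, the number $\delta_*$ does not depend on the plant. Under Gaussian noise of any known variance, finitely many samples achieve this with any prescribed probability less than one.*

*(c) Let $\mathcal K$ be a compact set of pairs as in Lemma 3. Then $r_e,t_0,R,J,\delta$ can be chosen, depending only on $\mathcal K,\mathcal P,\gamma,h,u_0$, such that the following holds for all $(\Sigma,x_0)\in\mathcal K$. If the experiment starts at $x_0$ and the resulting feedback takes over at time $2t_0$, then*

$$\|x(t)\|\le C_{\mathcal K}\,\mathrm e^{-\gamma t}(\|x_0\|+u_0)+c\bar v,\qquad t\ge0.$$

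*Proof.* Part (a) follows from Theorems 1 and 2.

For fixed $R,J$, the constant $L$ in (12) is bounded on $\mathcal P$. The right-hand side of (13) is therefore bounded away from zero, whereas $\varepsilon_{R+2}(\delta)\to0$ as $\delta\to0$. This defines $\delta_*$. Lemma 3, applied to $\{\Sigma\}\times\mathcal K_0$, gives $\mathcal K_0\subset\mathcal N^{R,J}(\Sigma)$ for large $R,J$. Now (15) and (24) prove (b).

For (c), let $r_e$ bound all initial states in $\mathcal K$, and take $R,J,\nu$ from Lemma 3. By (4) and (5),

$$\|x(2t_0)-x_0\|\le\|S(2\rho t_0)x_0-x_0\|+O(\sqrt{t_0}),$$

which tends to zero uniformly on $\mathcal K$. For small $t_0$, the state $x(2t_0)$ thus lies in $\mathcal N^{R,J}(\Sigma)$. With $\delta\le\delta_*$, estimate (14) applies from time $2t_0$ onward. On $[0,2t_0]$, Gronwall's inequality gives $\|x(t)\|\le C(\|x_0\|+u_0)$. ∎

*Remark 2.* Let $\mathcal S\subset\mathcal P$ be closed, for instance a set of plants consistent with earlier data, and let $\mathcal K_0\subset\mathbb X$ be compact. By (c), one controller with sufficiently accurate step data and exact measurements in operation drives $\mathcal K_0$ to the origin for all plants in $\mathcal S$ *if and only if* $\mathcal K_0\subset\bigcap_{\Sigma\in\mathcal S}\mathcal N(\Sigma)$. On compact sets, nothing is lost in the region of attraction by not knowing the plant. ◁

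## V. Sample Complexity

In this section, $\mathcal P$ is the entire class of order $p$. The question is how many samples of bounded amplitude are needed to certify a large state in advance.

A *scheme* performs finitely many experiments of duration at most $1$, in which $\|x(t)\|\le r_e+1$ holds for every plant in $\mathcal P$. Initial states, inputs and sampling points may be chosen adaptively and randomly, and points may be repeated. The scheme takes $M$ point samples with independent $N(0,\sigma^2)$ errors, where $\sigma>0$ is fixed, and returns a set $\mathcal C$. It is *sound* if

$$\operatorname{Pr}_{\Sigma'}(x_0\in\mathcal C)\le\tfrac14\qquad\text{for all }\Sigma'\in\mathcal P,\ x_0\notin\mathcal N(\Sigma').$$

Every method that certifies a region of attraction with confidence $3/4$ is sound, whatever controller it uses. Let $M_\Sigma(x_0)$ be the least $M$ for which a sound scheme achieves $\operatorname{Pr}_\Sigma(x_0\in\mathcal C)\ge3/4$. Constants may now also depend on $\sigma$. Define

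$$L_\Sigma(R)=1+\max_{z,\ \xi\in[-R-2,R+2]}|\partial_\xi F|,\qquad\psi(z)=\tfrac{315}{128}(1-z^2)^4,$$

so that $\int_0^1\psi\,\mathrm dz=1$.

**Theorem 4 (Number of samples).** *Let $\Sigma$ belong to the entire class of order $p$.*

*(a) For $R\ge r_e+1$, $J\ge1$ and $x_0\in\mathcal N^{R,J}(\Sigma)$,*

$$\log M_\Sigma(x_0)\le C\big(R^p+JL_\Sigma(R)\big)\log R.$$

*The single step response of Theorem 3 achieves this for all such $x_0$ simultaneously.*

*(b) Suppose that $|F|\le B/2$ and that $F$ is polynomially bounded on $[0,1]\times\mathbb R$. Then, as $R\to\infty$ and uniformly for $|\langle x_0,\psi\rangle|\ge R$,*

$$\log M_\Sigma(x_0)\ge(2\mathrm ep-o(1))R^p\log R.$$

*(c) Suppose that $\kappa=0$ and that $J=J(R)$ satisfies $JL_\Sigma(R)=o(R^p)$. Then, as $R\to\infty$ and uniformly for $x_0\in\mathcal N^{R,J}(\Sigma)$,*

$$\log M_\Sigma(x_0)\le(2\mathrm ep+o(1))R^p\log R.$$

*This scheme uses additional unforced experiments with constant initial states.*

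*Proof.* (a) The scheme returns $\mathcal C$ from (12) if (13) holds, and the empty set otherwise. It is sound by (15) and (24) with $\beta=1/4$. If $d_{R+2}\le\varepsilon\le1$, then $L\le2L_\Sigma(R)$. Hence (13) holds as soon as

$$
\log(1/\varepsilon)\ge C\big(\log R+JL_\Sigma(R)\big).\tag{25}
$$

Take $\varepsilon$ with equality in (25). In (23), choose $m$ as a sufficiently large multiple of $R^p+\log(1/\varepsilon)$. Then $\varepsilon_{R+2}(\delta)\le\varepsilon$ whenever $\log(1/\delta)\ge Cm\log R$. The claim follows from (24) and (15).

(b) Here constants may depend on $\Sigma$. Fix $\chi\in(0,1)$ and put $R_m=(m/(\mathrm ep))^{1/p}$. Let $m$ be the largest even integer with $(1+\chi)R_m\le R$, so that $R_m\sim R/(1+\chi)$. With $\varsigma=\operatorname{sign}\langle x_0,\psi\rangle$, define

$$\Sigma'=\big(\rho,\ F+\varsigma(\xi/R_m)^m\big).$$

Since $\max_{s\ge0}s^m\mathrm e^{-s^p}=R_m^m$, the added term is bounded by $\exp|\zeta|^p\le B(\zeta)/2$. It does not depend on $z$, so $\Sigma'\in\mathcal P$.

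It is shown first that $x_0\notin\mathcal N(\Sigma')$. Let $x$ be a solution for $\Sigma'$ from $x_0$ with any input, and put $Y=\varsigma\langle x,\psi\rangle$. The input drops out of (6) because $\psi(1)=0$. From $|\psi''|\le C\sqrt\psi$ one gets $|\psi''x|\le C(1+\psi x^2)$. For a fixed $k\ge2$, therefore,

$$\dot Y\ge\int_0^1\psi\,\big((x/R_m)^m-C(1+|x|^k)\big)\,\mathrm dz.$$

The number $R_m$ grows only polynomially in $m$. Distinguishing $|\xi|\ge(1+\chi)R_m$ from $|\xi|<(1+\chi)R_m$ shows that, for large $m$,

$$C(1+|\xi|^k)\le\tfrac12(\xi/R_m)^m+\tfrac14(1+\chi)^m\qquad\text{for all }\xi\in\mathbb R.$$

Jensen's inequality now gives $\dot Y\ge\frac12(Y/R_m)^m-\frac14(1+\chi)^m$. Since $Y(0)\ge(1+\chi)R_m$, it follows that $\dot Y\ge\frac14(Y/R_m)^m$ throughout. No input yields a global solution.

The two plants are nevertheless hard to distinguish. In any admissible experiment, their solutions for the same initial state and input differ by at most

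$$\Delta=C\big((r_e+2)/R_m\big)^m.$$

This follows from (4) and Gronwall's inequality as long as both solutions are bounded by $r_e+2$, and that bound persists because $\Delta<1$ for large $m$. Conditionally on the past, each sample is thus Gaussian under both plants, with means differing by at most $\Delta$. By the chain rule, the Kullback–Leibler divergence of the two data distributions is at most $M\Delta^2/(2\sigma^2)$.

A sound scheme that certifies $x_0$ for $\Sigma$ forces a total variation distance of at least $1/2$. Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ (see [20]) gives $M\ge\sigma^2/\Delta^2$. Hence

$$\log M\ge2m\log R_m-O(m)=\big(2\mathrm ep(1+\chi)^{-p}-o(1)\big)R^p\log R.$$

Since $\chi$ is arbitrary, (b) follows.

(c) Now $F$ does not depend on $z$. Fix $\chi\in(0,1)$ and put

$$m=\lceil(1+\chi)\mathrm epR^p\rceil,\qquad\delta=R^{-(1+\chi)m}.$$

Let $\xi_0,\dots,\xi_m$ be equidistant nodes spanning $[-1,1]$. The unforced solution from the constant state $\xi_i$ is the solution $g_i$ of $\dot g=F(g)$, $g(0)=\xi_i$. It is holomorphic and bounded by $2$ near a disc $|t|\le t_1$ that depends only on $\mathcal P$.

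Sample each $g_i$ at $2m+1$ equidistant times spanning $[0,1/R]$, and average $\lceil C\delta^{-2}\log m\rceil$ repetitions at each point. With probability at least $7/8$, all averages have error at most $\delta$. Let $\Pi_i$ be the polynomial of degree at most $2m$ interpolating the averages for $g_i$. Apply (17) with $s_0=s_1=\ell=1/R$ and $s_2=t_1$, and then Cauchy's estimate. For large $R$ this gives

$$|\Pi_i'(0)-F(\xi_i)|\le R\big((4\mathrm e)^{2m}\delta+(C/R)^{2m+1}\big)\le C^m\delta.$$

Let $\Pi$ be the polynomial of degree at most $m$ with $\Pi(\xi_i)=\Pi_i'(0)$. Apply (17) again, with $s_0=1$, $\ell=2$, $s_1=R+3$ and $s_2=\mathrm e^{1/p}R$. For large $R$, uniformly in $\mathcal P$,

$$\max_{|\zeta|\le R+3}|F-\Pi|\le(CR^{-\chi})^m+\exp\!\big(\mathrm eR^p-m/p+O(1+m/R)\big)\le\mathrm e^{-2\chi R^p}.$$

Choose an admissible $\hat F$ within $2\mathrm e^{-2\chi R^p}$ of $\Pi$ on this disc, and return the empty set if there is none. By (19) and (24), a step experiment with $\mathrm e^{O(R^p)}$ samples gives $|\hat\rho-\rho|\le\mathrm e^{-2\chi R^p}$ with probability at least $7/8$.

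By Cauchy's estimate, $d_{R+2}(\Sigma,\hat\Sigma)\le\varepsilon:=4\mathrm e^{-2\chi R^p}$ then holds with probability at least $3/4$, for every plant in $\mathcal P$. The scheme concludes as in (a) and is sound. Since $JL_\Sigma(R)=o(R^p)$, condition (25) holds for large $R$. The total number of samples satisfies

$$\log M=2\log(1/\delta)+O(R^p)=\big(2\mathrm ep(1+\chi)^2+o(1)\big)R^p\log R.$$

Since $\chi$ is arbitrary, (c) follows. ∎

*Remark 3.* For a linear plant, Lemma 2 and scaling show that the ball $\|x\|\le R$ lies in $\mathcal N^{CR,\lceil C\log R\rceil}(\Sigma)$ for large $R$. If also $|F|\le B/2$, then (a) and (b) show that certifying this ball takes $\exp(\Theta(R^p\log R))$ samples. The cost comes from excluding a nonlinearity that is almost invisible at small amplitude. ◁

## VI. Example

The example of [7] is (1) with $\rho=1$ and $F(\xi)=(\xi+\xi^2)/2$. It satisfies $|F|\le B/2$ in every entire class of order $p\ge1$.

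*1) Stabilizable States:* Let $x^s$ solve $x''=-F(x)$, $x(0)=s$, $x'(0)=0$. With $V(\xi)=\xi^2/4+\xi^3/6$, one has $(x')^2/2+V(x)=V(s)$. This solution exists on $[0,1]$ for all $s\in[-1,5]$:

- For $s=-1$ it is constant.
- For $-1<s\le0$ it stays in $(-1,1/2)$, since $V(s)<V(-1)=V(1/2)$.
- For $0<s\le5$ one has $x\le s$, and $(x')^2\le s^2(\frac12+\frac{2s}3)<4s^2$ as long as $x\ge-s$. Hence it stays in $(-s,s]$.

Thus $x^s$ is a continuous family of steady states of (1), with inputs $(x^s)'(1)$.

The deviation from $x^s$ obeys (1) with the reaction term $(\frac12+x^s(z))\xi+\frac12\xi^2$, and these plants lie in a common prior class. By Lemma 2, a ball of fixed radius around each $x^s$ can be driven asymptotically to $x^s$. Moving along the family in finitely many steps, in the spirit of [5], shows that $x^s\in\mathcal N(\Sigma)$ for all $s\in[-1,5]$. By Theorem 3(b), one sufficiently accurate step response yields a controller that attracts all of these states. The step may be arbitrarily small and may start from rest.

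The state $x^5$ satisfies $x^5(z)\ge5-7.5z^2$, so its mean $Y$ is at least $2.5$. For $u=0$, Jensen's inequality gives $\dot Y\ge(Y+Y^2)/2$, and the solution blows up no later than $t=2\log1.4<0.68$. By Theorem 3(c), the controller can identify the plant along this very trajectory and then drive it to the origin.

*2) Number of Samples:* The unforced solution from the constant state $-R\le-1$ is

$$x(t)=-\big(1-(1-1/R)\mathrm e^{-t/2}\big)^{-1}.$$

It is bounded by $R$ and lies within $1/(\mathrm e^{t/2}-1)$ of the constant state $-1$, independently of $R$. Lemma 3, applied to the state $-1$, therefore gives a fixed $J$ with $-R\in\mathcal N^{R,J}(\Sigma)$ for all large $R$. Moreover, $L_\Sigma(R)=R+3.5$ and $\langle-R,\psi\rangle=-R$. Theorem 4 yields

$$\log M_\Sigma(-R)\asymp R^p\log R\qquad\text{for }p\ge1,\ \kappa\ge0,$$

and

$$\lim_{R\to\infty}\frac{\log M_\Sigma(-R)}{R^p\log R}=2\mathrm ep\qquad\text{for }p>1,\ \kappa=0.$$

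## VII. Concluding Remarks

The results concern the information contained in the data. Some constants come from compactness arguments, and no bound is given on the effort of evaluating the feedback, which involves open-loop control problems for the model. The exponents in (22) and (24) have not been optimized. It remains open whether the constant $2\mathrm ep$ is attained for space-dependent reaction terms, and whether the same guarantees are possible with boundary measurements only.

## References

[1] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," arXiv:1806.09749, 2018.

[2] P. H. F. Biazetto, M. Fiacchini, C. Prieur, and G. A. de Andrade, "Stability-certified imitation learning for boundary control of reaction–diffusion PDEs," arXiv:2611.36755, 2026.

[3] H. S. Carslaw and J. C. Jaeger, *Conduction of Heat in Solids*, 2nd ed. Oxford Univ. Press, 1959.

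[4] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, pp. 1394–1407, 1997.

[5] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, pp. 549–569, 2004.

[6] P. J. Davis, *Interpolation and Approximation*. Blaisdell, 1963.

[7] J. Deutscher and T. Enderes, "A Koopman operator approach to data-driven control of semilinear parabolic systems," arXiv:2504.11959, 2025.

[8] E. Fernández-Cara and E. Zuazua, "Null and approximate controllability for weakly blowing up semilinear heat equations," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 17, pp. 583–616, 2000.

[9] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.

[10] B. Kaltenbacher and W. Rundell, "On the simultaneous recovery of the conductivity and the nonlinear reaction term in a parabolic equation," arXiv:2101.06656, 2021.

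[11] A. Mauroy, "Koopman operator framework for spectral analysis and identification of infinite-dimensional systems," *Mathematics*, vol. 9, art. 2495, 2021.

[12] D. A. Messenger and D. M. Bortz, "Weak SINDy for partial differential equations," *J. Comput. Phys.*, vol. 443, art. 110525, 2021.

[13] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[14] M. Netto, A. Kale, B. G. Odunlami, and A. Bernstein, "Learn locally, extend globally: Koopman eigenfunctions and the basin of attraction," arXiv:2611.18896, 2026.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[16] I. Schimperna, K. Worthmann, M. Schaller, L. Bold, and L. Magni, "Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework," arXiv:2505.05951, 2025.

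[17] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "Koopman-based feedback design with stability guarantees," arXiv:2312.01441, 2023.

[18] W. Tang, "Data-driven domain of attraction estimation via convergent Koopman-Zubov approximation," arXiv:2608.01018, 2026.

[19] R. Triggiani, "Boundary feedback stabilizability of parabolic equations," *Appl. Math. Optim.*, vol. 6, pp. 201–220, 1980.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] M. Wakaiki, "Data informativity for stabilization of discrete-time infinite-dimensional systems," arXiv:2511.16008, 2025.

[22] Y. Xiao and C. Zhang, "Rapid boundary stabilization of 1D nonlinear parabolic equations," arXiv:2510.03740, 2025.
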